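\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tan}{\mathrm{T}}
\newcommand{\Retr}{\mathrm{Retr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Manifold Proximal Linear Algorithm with Optimal Oracle Complexity for Every Jacobian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

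\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $f+h\circ c$ over a compact embedded submanifold, where $f$ and $c$ are smooth and the convex $L_h$-Lipschitz function $h$ is accessed through its proximal mapping. Zheng, Yu, Ma and Xue showed that $O(\epsilon^{-3})$ oracle calls suffice to reach an $\epsilon$-stationary point. Under the same assumptions and for the same stationarity measure, we give a deterministic algorithm that needs $O(T_\epsilon\epsilon^{-2})$ calls, proximal calls included. Here $T_\epsilon$ is the first index $j$ with $L_h\sigma_j\le j\epsilon$, and $\sigma_j$ bounds the $j$-th singular value of the Jacobian of $c$. The order is never worse than $\epsilon^{-3}$. For Jacobians bounded in the Schatten $p$-norm it is $\epsilon^{-2-p/(p+1)}$, with no dependence on the dimensions; the Frobenius norm gives $\epsilon^{-8/3}$. For every sequence of singular value bounds with $T_\epsilon$ above a numerical constant, we prove a matching lower bound for deterministic algorithms whose output is no worse than their initial point.
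\end{abstract}
\noindent\textbf{Keywords:} Composite Optimization, Manifold Optimization, Proximal Linear Algorithm, Cutting Planes, Oracle Complexity, Lower Bounds

\section{Introduction}
We consider the problem
\begin{equation}\label{problem}
\min_{z\in\M}F(z):=f(z)+h(c(z)),
\end{equation}
where $\M\subset\R^n$ is a compact embedded submanifold, $f:\R^n\to\R$ and $c:\R^n\to\R^m$ are smooth, and $h:\R^m\to\R$ is convex and $L_h$-Lipschitz. Sparse principal component analysis and sparse spectral clustering are standard instances \citep{chen2020,wang2022}. In many other instances the Jacobian $\nabla c$ has few large singular values. Two examples follow.
\begin{itemize}
\item \textbf{Averages of nonsmooth losses.} Suppose that the nonsmooth term is $\frac1m\sum_{i}h_i(c_i(z))$, with convex $1$-Lipschitz losses $h_i$ and $\|\nabla c_i\|\le1$ on $\M$. An example is the $\ell_1$ model of orthogonal dictionary learning on the sphere with normalized data. Put $c=(c_1,\dots,c_m)/\sqrt m$ and $h(y)=\frac1m\sum_ih_i(\sqrt m\,y_i)$. Then $L_h=1$ and $\|\nabla c\|_F\le1$. The $j$-th singular value is thus at most $j^{-1/2}$, whatever $m$ and $n$ are.
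\item \textbf{Worst-group objectives.} In fair principal component analysis, $h$ is the maximum over the groups. The rank of $\nabla c$ is then at most the number of groups.
\end{itemize}
We determine how the oracle complexity of \eqref{problem} depends on these singular values.

\subsection{Existing Works and Challenges}
The manifold proximal linear method \citep{wang2022} uses the models
\[
F(y;z):=f(z)+\ip{\nabla f(z)}{y-z}+h\big(c(z)+\nabla c(z)(y-z)\big),\qquad
F_t(y;z):=F(y;z)+\frac{\|y-z\|^2}{2t}.
\]
It measures stationarity by $\|z-S_t(z)\|/t$, where $S_t(z):=\argmin_{y\in z+\Tan_z\M}F_t(y;z)$. In Euclidean space, \citet{drusvyatskiy2019} obtained an oracle complexity of $O(\epsilon^{-3}\log(1/\epsilon))$. The inexact method IManPL of \citet[Theorem 3]{zheng2025} takes $O(\epsilon^{-2})$ main iterations on a manifold. Each makes $O(1+L_h\sup_\M\|\nabla c\|/\epsilon)$ proximal calls, so the total is $O(\epsilon^{-3})$. Riemannian augmented Lagrangian methods have the same order for a KKT residual \citep{xu2025,deng2025}. When $c$ is the identity and $(\M,h)$ satisfies a normal compatibility condition, \citet{si2026} reach a KKT residual of $\epsilon$ in $O(\epsilon^{-2})$ iterations.

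For smooth nonconvex-concave minimax problems on convex sets, the deterministic complexity is $\Theta(\epsilon^{-3})$ for stationarity of the value function and $\Theta(\epsilon^{-5/2})$ for game stationarity \citep{pan2026}; see also \citet{wu2026} and \citet{zhang2026}. The measure used here is of the first kind. These rates do not take spectral decay into account.

Spectral decay has been exploited in other settings, for example by \citet{liu2023} in smooth minimization. The closest result is Theorem 1.5 of \citet{karmarkar2025}. It solves a convex-concave bilinear composite game with $O(\epsilon^{-p/(p+1)})$ matrix-vector products when the matrix is bounded in the Schatten $p$-norm, $p\ge1$. There the composite term is known explicitly, and subproblems that couple it with the learned part of the matrix cost no queries. That result therefore does not bound the number of proximal calls, which is the quantity counted by \citet{zheng2025}.

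Counting proximal calls raises two difficulties. First, the directions with large singular values must cost in proportion to their number and not their size, and this cost must be added to that of the other directions without multiplying it. Second, a lower bound must hide new information in $h$ at each of $\epsilon^{-2}$ stages, although the Jacobian has low rank and a proximal call is not a local query.

\subsection{Our Methods and Contributions}
Let $P_z$ be the orthogonal projector onto $\Tan_z\M$, and let $\sigma_j(B)$ be the $j$-th largest singular value of $B$, taken as zero beyond the rank. Define
\begin{equation}\label{index}
\sigma_j:=\sup_{z\in\M}\sigma_j\big(\nabla c(z)P_z\big),\qquad
T_\epsilon:=\min\{j\ge1:\ L_h\sigma_j\le j\epsilon\}.
\end{equation}
Our contributions are the following.
\begin{enumerate}[(i)]
\item We propose a cutting-plane manifold proximal linear algorithm (CManPL). It finds an $\epsilon$-stationary point with $O(T_\epsilon\epsilon^{-2})$ oracle calls of all kinds (Theorem \ref{thm:upper}). The hidden constant does not involve $m$ or $n$. The algorithm keeps its cuts from one main iteration to the next, which is why the leading term has no logarithm.
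\item We prove that $\Omega(T_\epsilon\epsilon^{-2})$ calls are necessary for every prescribed sequence of singular value bounds, once $T_\epsilon$ exceeds a numerical constant (Theorem \ref{thm:lower}). This holds on a sphere, even when $c$ is known to the algorithm.
\end{enumerate}
Table \ref{tab} lists consequences. Its Schatten rows follow from $\sigma_j\le j^{-1/p}$. Our results concern oracle calls. Between calls, CManPL solves explicit convex programs, and we make no claim about its running time.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|}
\hline
Bound on $\nabla c$ over $\M$ & IManPL \citep{zheng2025} & This paper\\
\hline
operator norm $\le1$ & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-3})$\\
Frobenius norm $\le1$ & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-8/3})$\\
Schatten $p$-(quasi)norm $\le1$, $p>0$ & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-2-p/(p+1)})$\\
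$\sigma_j\le2^{-j}$ & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-2}\log(1/\epsilon))$\\
operator norm $\le1$, rank $\le q$ & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-2}\min\{q,1/\epsilon\})$\\
\hline
\end{tabular}
\caption{Oracle calls for \eqref{problem}, uniformly in $m$ and $n$, with the other constants fixed. The lower bounds are in the sense of Theorem \ref{thm:lower}; the last one is for $q$ above a numerical constant.}
\label{tab}
\end{table}

Several ingredients come from earlier work. The smoothing and the averaged query point follow \citet{nesterov2005}. Our centers are a regularized form of the inscribed ellipsoids of \citet{tarasov1988}, with the objective used in the Gaussian margin machines of \citet{crammer2009}. \citet{bubeck2016} combined first-order steps with cutting planes in a different way. Learning a matrix from failed smoothness tests is the idea of \citet{karmarkar2025}, and \citet{pan2026} also remove a logarithm by carrying the state of a solver across subproblems. The lower bound uses the sign adversary of \citet{nemirovski1983} and the hidden chains of \citet{carmon2020}. For other lower bounds with proximal oracles and for weakly convex functions, see \citet{woodworth2016} and \citet{li2026}, respectively.

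Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} analyzes the main iterations. Section \ref{sec:solver} gives the algorithm and its complexity. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries, Notation, and Assumptions}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|g\|_\Sigma:=(g^\top\Sigma g)^{1/2}$. The following is Assumption 1 of \citet{zheng2025}.

\begin{assumption}\label{ass}
The gradient $\nabla f$ is $L_f$-Lipschitz and the Jacobian $\nabla c$ is $L_c$-Lipschitz on $\R^n$. The function $h$ is convex and $L_h$-Lipschitz, with $L_h>0$. The manifold $\M$ is compact.
\end{assumption}

Let $\Retr$ be a retraction on $\M$. By compactness, there is $M>0$ such that
\begin{equation}\label{geom}
\|\Retr_z(\xi)-z-\xi\|\le M\|\xi\|^2,\qquad \|P_z-P_{z'}\|\le M\|z-z'\|
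\end{equation}
for all $z,z'\in\M$ and $\xi\in\Tan_z\M$. The first bound is in \citet[Appendix B]{boumal2019}. The second holds because $z\mapsto P_z$ extends to a smooth compactly supported map on $\R^n$. Put
\[
L:=L_f+L_hL_c,\qquad G_F:=\sup_\M\|\nabla f\|+L_h\sup_\M\|\nabla c\|,\qquad F_\star:=\min_\M F.
\]
Upper bounds may replace $L$ and $G_F$. For $z\in\M$, the model $F(\cdot;z)$ is convex and $G_F$-Lipschitz. We also use two facts from \citet[Lemma 3.2 and Theorem 3.1]{drusvyatskiy2019}: for all $y,z\in\R^n$,
\begin{equation}\label{model}
|F(y;z)-F(y)|\le\frac L2\|y-z\|^2,\qquad \partial F(y)=\nabla f(y)+\nabla c(y)^\top\partial h(c(y)).
\end{equation}

\begin{definition}
Fix $t>0$. As in \citet{zheng2025}, $z\in\M$ is \emph{$\epsilon$-stationary} if $\|z-S_t(z)\|\le t\epsilon$.
\end{definition}

\begin{definition}\label{def:oracle}
A \emph{smooth call} at $(z,v,\lambda)$ returns $f(z)$, $\nabla f(z)$, $c(z)$, $\nabla c(z)v$ and $\nabla c(z)^\top\lambda$. A \emph{proximal call} at $(p,\mu)$, $\mu\ge0$, returns $q=\prox_{\mu h}(p)$ and $h(q)$, where $q=p$ if $\mu=0$. Both are \emph{oracle calls}. The manifold and its retraction are known.
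\end{definition}

By Moreau's identity, the proximal mappings of $h$ and of its conjugate are interchangeable. If $\epsilon\ge G_F$, every point is $\epsilon$-stationary. In Sections \ref{sec:main} and \ref{sec:solver} we therefore assume $\epsilon<G_F$, and we set
\begin{equation}\label{params}
\tau:=\min\Big\{t,\frac1{4(L+MG_F)}\Big\},\qquad r:=\tau\epsilon,\qquad \delta:=\tau\epsilon^2.
\end{equation}
Then $Mr\le1/4$, so $\|\Retr_z(\xi)-z\|\le2\|\xi\|$ whenever $\|\xi\|\le r$.

\section{Analysis of the Main Iterations}\label{sec:main}
At an iterate $z_k\in\M$, write $P_k:=P_{z_k}$, $B_k:=\nabla c(z_k)P_k$ and
\[
\Phi_k(y):=F_\tau\big(z_k+P_k(y-z_k);z_k\big),\qquad y\in\R^n.
\]
All these convex functions are defined on the same space, so information about one can be reused for the next. We call $u$ a \emph{witness} at $z_k$ if
\[
u\in z_k+\Tan_{z_k}\M,\qquad \|u-z_k\|\le r,\qquad \Phi_k(u)\le F(z_k)-\delta/2 .
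\]

\begin{lemma}[Sufficient Decrease]\label{lem:decrease}
\begin{enumerate}[(a)]
\item If $z_k$ is not $\epsilon$-stationary, then there is a witness at $z_k$.
\item Let $\Phi_k(y)\le F(z_k)-\delta/8$. Let $\xi_k$ be $P_k(y-z_k)$, rescaled to length $r/2$ if it is longer. Then $F(\Retr_{z_k}(\xi_k))\le F(z_k)-\delta/8$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varphi(\xi):=F(z_k+\xi;z_k)-F(z_k)$ on $\Tan_{z_k}\M$. It is convex and $\varphi(0)=0$.

(a) The vector $\xi^*=S_t(z_k)-z_k$ satisfies $-\xi^*/t\in\partial\varphi(\xi^*)$, so $\varphi(\xi^*)\le-\|\xi^*\|^2/t$. Since $\|\xi^*\|>t\epsilon\ge r$, convexity gives $\varphi(r\xi^*/\|\xi^*\|)\le-r\epsilon=-\delta$. As $r^2/(2\tau)=\delta/2$, the point $z_k+r\xi^*/\|\xi^*\|$ is a witness.

(b) Let $\xi=P_k(y-z_k)$. If $\|\xi\|>r/2$, convexity and the arithmetic-geometric mean inequality give
\[
\varphi(\xi_k)\le-\frac r{2\|\xi\|}\Big(\frac\delta8+\frac{\|\xi\|^2}{2\tau}\Big)\le-\frac\delta4 .
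\]
Hence $\varphi(\xi_k)+\|\xi_k\|^2/(2\tau)\le-\delta/8$ in both cases. By \eqref{geom} and \eqref{model},
\[
F(\Retr_{z_k}(\xi_k))-F(z_k)\le\varphi(\xi_k)+(MG_F+2L)\|\xi_k\|^2\le\varphi(\xi_k)+\frac{\|\xi_k\|^2}{2\tau}.\qedhere
\]
\end{proof}

The next lemma bounds the change of the subproblem along the iterates.

\begin{lemma}\label{lem:drift}
Let $l=k-i\ge0$, and let $z_{j+1}=\Retr_{z_j}(\xi_j)$ with $\|\xi_j\|\le r$ for $i\le j<k$. Then $L_h\|B_i-B_k\|\le l\epsilon/2$, and every witness $u$ at $z_k$ satisfies $\Phi_i(u)\le\Phi_k(u)+6l^2\delta$.
\end{lemma}
\begin{proof}
Assume $l\ge1$. We have $\|z_j-z_i\|\le2(j-i)r$. Thus $L_h\|B_i-B_k\|\le2lr(L+MG_F)\le l\epsilon/2$, and $\|u-z_i\|\le3lr$. The vector $u-z_i$ is a sum of tangent vectors at $z_i,\dots,z_k$, each of length at most $r$, and of $l$ retraction errors. By \eqref{geom},
\[
\|(I-P_i)(u-z_i)\|\le\sum_{j=0}^l2Mjr^2+lMr^2\le3l^2Mr^2 .
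\]
The Lipschitz continuity of $F(\cdot;z_i)$, \eqref{model} and \eqref{params} now give
\[
\Phi_i(u)\le F(u)+\tfrac92l^2Lr^2+3l^2MG_Fr^2+\tfrac92l^2\delta\le F(u)+6l^2\delta .
\]
Finally, $F(u)\le\Phi_k(u)$ because $\tau L\le1$.
\end{proof}

\section{Subproblem Solver and Overall Oracle Complexity}\label{sec:solver}
\subsection{The solver and its stopping criteria}
The algorithm has an integer parameter $T\ge1$. Set
\[
\eta:=\frac{T\epsilon}{L_h},\quad \mu:=\frac\delta{4L_h^2},\quad \rho:=\frac r{72\sqrt T},\quad C_0:=11000,\quad
\bar V:=C_0T+T\log\Big(1+\frac{G_F^2}{\epsilon^2}\Big).
\]
Let $\Psi_k$ be obtained from $\Phi_k$ by replacing $h$ with its Moreau envelope of parameter $\mu$. The envelope is convex, has a $1/\mu$-Lipschitz gradient, and lies between $h-\mu L_h^2/2$ and $h$. Hence $\Psi_k$ is convex, $\Psi_k\le\Phi_k\le\Psi_k+\delta/8$, and
\begin{equation}\label{smooth}
\Psi_k(x+v)\le\Psi_k(x)+\ip{\nabla\Psi_k(x)}v+\frac1{2\tau}\Big(\|v\|^2+\frac{4T^2}{\eta^2}\|B_kv\|^2\Big).
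\end{equation}
A value and a gradient of $\Psi_k$ cost $O(1)$ oracle calls.

We store a finite set $\A$ of nonconstant affine functions on $\R^n$, called \emph{cuts}. A pair $(w,\Sigma)$ with $\Sigma\succ0$ is \emph{feasible} for $\A$ if
\[
a(w)+\rho\|\nabla a\|_\Sigma\le1\qquad\text{for all }a\in\A .
\]
Equivalently, the ellipsoid $\{w+\rho\Sigma^{1/2}v:\|v\|\le1\}$ lies in the polyhedron $\{y:a(y)\le1,\ a\in\A\}$. Define
\begin{equation}\label{center}
V_z(\A):=\min_{(w,\Sigma)\text{ feasible}}\ \frac{\|w-z\|^2}{\rho^2}+\tr(\Sigma-I)-\log\det\Sigma\ \ge0 .
\end{equation}
This is a convex program in $(w,\Sigma^{1/2})$, and solving it takes no oracle calls. By coercivity, the minimum is attained whenever the polyhedron has an interior point. That property is preserved when we add a cut through an optimal center $w$, and when we replace $\A$ by $\A/100:=\{a/100:a\in\A\}$.

Algorithm \ref{alg} also stores an orthogonal projector $\Pi$ on $\R^m$ and the matrix $\Pi B_k$. Adding one direction to the range of $\Pi$ and updating $\Pi B_k$ costs $O(1)$ oracle calls.

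\begin{algorithm}[ht]
\caption{CManPL}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $z_0\in\M$, $t>0$, $\epsilon\in(0,G_F)$, an integer $T\ge1$. Set $\A\leftarrow\emptyset$.
\FOR{$k=0,1,\dots$}
\STATE $y\leftarrow z_k$, $\Pi\leftarrow0$.
\WHILE{$\Psi_k(y)>F(z_k)-\delta/4$}
\STATE Let $(w,\Sigma)$ attain $V_{z_k}(\A)$. If $V_{z_k}(\A)>\bar V$, return $z_k$. \hfill(S1)
\STATE $x\leftarrow(1-1/T)y+w/T$,\quad $g\leftarrow\nabla\Psi_k(x)$,\quad $H\leftarrow I+\eta^{-2}(\Pi B_k)^\top\Pi B_k$.
\STATE $v\leftarrow-\tau H^{-1}g/(18T^2)$,\quad $e\leftarrow(I-\Pi)B_kv$.
\IF{$\|e\|>2\eta\|v\|$}
\STATE \emph{Learning step:} add $B_kB_k^\top e$ to the range of $\Pi$.
\STATE If this is learning step number $2T$ of iteration $k$, return $z_k$. \hfill(S2)
\ELSIF{$\Psi_k(x+v)\le\Psi_k(y)-\delta/(8T)$}
\STATE \emph{Descent step:} $y\leftarrow x+v$.
\ELSE
\STATE \emph{Cutting step:} let $\ell(\cdot):=\Psi_k(x)+\ip g{\cdot-x}-F(z_k)+\delta/2$.
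\STATE If $g=0$, return $z_k$. Otherwise add $\ell/\ell(w)$ to $\A$. \hfill(S3)
\ENDIF
\ENDWHILE
\STATE $z_{k+1}\leftarrow\Retr_{z_k}(\xi_k)$, with $\xi_k$ obtained from $y$ as in Lemma \ref{lem:decrease}(b).
\STATE If $V_{z_k}(\A)>V_{z_{k+1}}(\A/100)+C_0T$, return $z_k$. \hfill(S4)
\STATE $\A\leftarrow\A/100$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

When the while loop ends, $\Phi_k(y)\le F(z_k)-\delta/8$. Lemma \ref{lem:decrease}(b) then gives
\begin{equation}\label{descent}
F(z_{k+1})\le F(z_k)-\delta/8 .
\end{equation}

\subsection{Technical Lemmas}
We first bound the number of learning steps.

\begin{lemma}\label{lem:learn}
If $\sigma_T(B_k)\le\eta$, then iteration $k$ has at most $\frac43(T-1)$ learning steps.
\end{lemma}
\begin{proof}
Associate the vector $v'=B_k^\top e$ with each learning step. From $\ip{v'}v=\|e\|^2>2\eta\|v\|\|e\|$ we get $\|v'\|>2\eta\|e\|$. Let $E$ be the span of the right singular vectors of $B_k$ with singular value above $\eta$, so that $\dim E\le T-1$. The component of $v'$ orthogonal to $E$ has norm at most $\eta\|e\|<\|v'\|/2$. If $v''$ belongs to an earlier learning step, then $B_kv''$ lies in the range of $\Pi$, so $\ip{v'}{v''}=\ip e{B_kv''}=0$. The normalized vectors $v'$ are therefore orthonormal, and the squared norm of each projection onto $E$ is at least $3/4$. These squared norms sum to at most $\dim E$.
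\end{proof}

The next lemma shows in particular that $\ell(w)>0$, so the cuts are well defined.

\begin{lemma}\label{lem:margin}
At a cutting step, $\ell(w)\ge\delta/8$ and $\ell(w)\ge8\rho\|g\|_{H^{-1}}$.
\end{lemma}
\begin{proof}
Since $\|B_kv\|^2\le\|\Pi B_kv\|^2+4\eta^2\|v\|^2$, the last term of \eqref{smooth} is at most $9T^2\|v\|_H^2/\tau$. The descent test has failed, so
\[
\Psi_k(y)-\frac\delta{8T}<\Psi_k(x+v)\le\Psi_k(x)-\frac{\tau}{36T^2}\|g\|^2_{H^{-1}} .
\]
Because $w-x=(T-1)(x-y)$, convexity gives $\Psi_k(x)+\ip g{w-x}\ge\Psi_k(y)+T(\Psi_k(x)-\Psi_k(y))$. Together with $\Psi_k(y)>F(z_k)-\delta/4$, this yields
\[
\ell(w)\ge\frac\delta8+\frac\tau{36T}\|g\|_{H^{-1}}^2\ge\frac r{\sqrt{72T}}\|g\|_{H^{-1}}\ge8\rho\|g\|_{H^{-1}}.\qedhere
\]
\end{proof}

Each cut raises \eqref{center} by a constant that does not depend on the dimension.

\begin{lemma}\label{lem:cut}
Let $(w_0,\Sigma_0)$ attain $V_z(\A)$, and let $a$ be a nonconstant affine function with $a(w_0)=1$. Then $V_z(\A\cup\{a\})\ge V_z(\A)+1/5$.
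\end{lemma}
\begin{proof}
Let $(w_1,\Sigma_1)$ attain $V_z(\A\cup\{a\})=V_z(\A)+\Gamma$. Write $\Sigma_0=QQ^\top$ and $\Sigma_1=QD^2Q^\top$, where $D$ is positive diagonal with smallest entry $d$. Put $\bar w=(w_0+w_1)/2$ and $s=(w_1-w_0)/(2\rho)$. We test the optimality of $(w_0,\Sigma_0)$ against two pairs.

The pair $(\bar w,\frac14Q(I+D)^2Q^\top)$ is feasible for $\A$ by the triangle inequality. Its first two terms in \eqref{center} are at most their averages over $(w_0,\Sigma_0)$ and $(w_1,\Sigma_1)$. Its log-determinant exceeds the average by $\sum_j\log\frac{(1+D_{jj})^2}{4D_{jj}}$, a sum of nonnegative terms. Hence
\begin{equation}\label{gain1}
\Gamma/2\ge\log\frac{(1+d)^2}{4d}.
\end{equation}

The pair $(\bar w,QDQ^\top+ss^\top)$ is also feasible for $\A$. Indeed, take $b\in\A$, and let $\kappa=(1-b(\bar w))/\rho\ge0$ and $\nu=\ip{\nabla b}s$. Then $\|\nabla b\|_{\Sigma_0}\le\kappa+\nu$ and $\|\nabla b\|_{\Sigma_1}\le\kappa-\nu$. The Cauchy-Schwarz inequality gives $\|\nabla b\|^2_{QDQ^\top}+\nu^2\le\kappa^2$, as required. Now $\|\bar w-z\|^2/\rho^2+\|s\|^2$ is the average of $\|w_0-z\|^2/\rho^2$ and $\|w_1-z\|^2/\rho^2$, and $\tr(QDQ^\top)$ is at most the average trace. The log-determinant exceeds the average by $\log(1+\|D^{-1/2}Q^{-1}s\|^2)$. Feasibility of $(w_1,\Sigma_1)$ for $a$ reads $\|DQ^\top\nabla a\|\le-2\ip{\nabla a}s$, which forces $\|D^{-1}Q^{-1}s\|\ge1/2$. Hence
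\begin{equation}\label{gain2}
\Gamma/2\ge\log(1+d/4).
\end{equation}
Use \eqref{gain1} if $d\le1/2$ and \eqref{gain2} otherwise. In both cases $\Gamma\ge2\log(9/8)>1/5$.
\end{proof}

The last lemma shows that little of this gain is lost when the iterate moves.

\begin{lemma}\label{lem:reuse}
Let $T\ge T_\epsilon$, and suppose that there is a witness $u$ at $z_k$. Then Algorithm \ref{alg} does not stop in iteration $k$.
\end{lemma}
\begin{proof}
We have $\sigma_T(B_k)\le\eta$, so Lemma \ref{lem:learn} excludes (S2). At a cutting step of iteration $k$, convexity gives $\ell(u)\le\Psi_k(u)-F(z_k)+\delta/2\le0<\ell(w)$. Thus $g\ne0$, which excludes (S3).

Let $\bar B$ be the singular value decomposition of $B_k$ truncated to its $T-1$ leading terms, and put $\bar\Sigma:=(I+\eta^{-2}\bar B^\top\bar B)^{-1}$. We claim that, throughout iteration $k$,
\begin{equation}\label{invariant}
a(u)\le\tfrac12\quad\text{and}\quad\rho\|\nabla a\|_{\bar\Sigma}\le\tfrac14\qquad\text{for all }a\in\A .
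\end{equation}
Suppose that $a$ was created in iteration $i=k-l$ from $\ell,w,g,H$, so that $a=100^{-l}\ell/\ell(w)$. By Lemma \ref{lem:drift} and $F(z_k)\le F(z_i)$,
\[
\ell(u)\le\Phi_i(u)-F(z_i)+\delta/2\le6l^2\delta .
\]
Lemma \ref{lem:margin} gives $a(u)\le48l^2\,100^{-l}\le1/2$. Lemma \ref{lem:drift} also gives $\|B_i-\bar B\|\le(1+l/2)\eta$. Therefore, for every $v$,
\[
\|v\|_H^2\le\|v\|^2+\big(\|\bar Bv\|/\eta+(1+l/2)\|v\|\big)^2\le(2+l)^2\|v\|^2_{\bar\Sigma^{-1}} .
\]
Thus $\|g\|_{\bar\Sigma}\le(2+l)\|g\|_{H^{-1}}$, and Lemma \ref{lem:margin} gives $\rho\|\nabla a\|_{\bar\Sigma}\le(2+l)100^{-l}/8\le1/4$. This proves \eqref{invariant}.

In particular, $(u,\bar\Sigma)$ is feasible. Since $\bar\Sigma\preceq I$, $r^2/\rho^2=5184T$ and $\|\bar B\|/\eta\le G_F/\epsilon$, we obtain
\[
V_{z_k}(\A)\le5184T+T\log(1+G_F^2/\epsilon^2)\le\bar V .
\]
This excludes (S1).

For (S4), let $(w',\Sigma')$ attain $V_{z_{k+1}}(\A/100)$, and put $\theta=1/400$. Let $w=(1-\theta)u+\theta w'$. Let $\Sigma$ be $\theta^2\Sigma'+\bar\Sigma$ with every eigenvalue above $1$ lowered to $1$. For $a\in\A$, \eqref{invariant} gives
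\[
a(w)+\rho\|\nabla a\|_\Sigma\le(1-\theta)a(u)+\theta\big(a(w')+\rho\|\nabla a\|_{\Sigma'}\big)+\rho\|\nabla a\|_{\bar\Sigma}\le\tfrac12+\tfrac14+\tfrac14 ,
\]
so $(w,\Sigma)$ is feasible for $\A$. Since $\|z_{k+1}-z_k\|\le r$,
\[
\|w-z_k\|^2\le(r+\theta\|w'-z_{k+1}\|)^2\le2r^2+\|w'-z_{k+1}\|^2 .
\]
Let $\lambda_j$ and $\lambda_j'$ be the eigenvalues of $\Sigma$ and $\Sigma'$ in increasing order. Fewer than $T$ eigenvalues of $\bar\Sigma$ are below $1$, so fewer than $T$ of the $\lambda_j$ differ from $1$. Each of these satisfies $\theta^2\lambda_j'\le\lambda_j<1$, and hence
\[
\lambda_j-1-\log\lambda_j\le2\log400-\log\lambda_j'\le13+(\lambda_j'-1-\log\lambda_j').
\]
As $\lambda-1-\log\lambda\ge0$ for all $\lambda>0$, summing gives $V_{z_k}(\A)\le V_{z_{k+1}}(\A/100)+(2\cdot5184+13)T$. This excludes (S4).
\end{proof}

\subsection{Oracle Complexity}
\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, let $t>0$ and $0<\epsilon<G_F$, and let $\tau$ be given by \eqref{params}. For every $T\ge1$, Algorithm \ref{alg} returns a point $z\in\M$ with $F(z)\le F(z_0)$ after at most
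\[
C\,T\left(\frac{F(z_0)-F_\star}{\tau\epsilon^2}+\log\Big(2+\frac{G_F}\epsilon\Big)\right)
\]
oracle calls, where $C$ is a numerical constant. If $T\ge T_\epsilon$, then $z$ is $\epsilon$-stationary.
\end{theorem}
\begin{proof}
Let $K$ be the number of completed main iterations. By \eqref{descent}, $K\le8(F(z_0)-F_\star)/\delta$. Each main iteration has at most $2T$ learning steps, by (S2). It has at most $2T$ descent steps, because it starts from $\Psi_k(z_k)\le F(z_k)$.

To count the cuts, follow the value $V_{z_k}(\A)$ through the whole run. It starts at $0$. Each new cut raises it by at least $1/5$, by Lemma \ref{lem:cut}. Each passage to a new main iteration lowers it by at most $C_0T$, by (S4). Just before a cut is added it is at most $\bar V$, by (S1). Thus at most $1+5(\bar V+C_0TK)$ cuts are added in total. Every pass through the while loop costs $O(1)$ calls, so the algorithm stops after
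\begin{equation}\label{runcost}
O\big(TK+T\log(2+G_F/\epsilon)\big)
\end{equation}
calls. If $T\ge T_\epsilon$, then Lemma \ref{lem:reuse} shows that the output has no witness. It is $\epsilon$-stationary by Lemma \ref{lem:decrease}(a).
\end{proof}

\begin{remark}
The singular values need not be known. Run Algorithm \ref{alg} with $T=1,2,4,\dots$, starting each run at the previous output. By \eqref{descent}, all runs together complete at most $8(F(z_0)-F_\star)/\delta$ main iterations. The first run with $T\ge T_\epsilon$ has $T<2T_\epsilon$. Summing \eqref{runcost} shows that an $\epsilon$-stationary iterate is generated within a constant multiple of the bound of Theorem \ref{thm:upper} for $T=T_\epsilon$. This is the counting convention of \citet{zheng2025}. An upper bound on $T_\epsilon$ is needed only to certify the output.
\end{remark}

\section{A Matching Lower Bound}\label{sec:lower}
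\begin{theorem}\label{thm:lower}
There is a numerical constant $C$ with the following property. Let $t,\epsilon,L_h>0$, $\Delta\ge Ct\epsilon^2$ and $\bar\sigma_1\ge\bar\sigma_2\ge\dots\ge0$, and suppose that $T:=\min\{j\ge1:L_h\bar\sigma_j\le j\epsilon\}\ge C$. For every deterministic algorithm that makes at most
\[
\frac{T\Delta}{C\,t\epsilon^2}
\]
oracle calls, there is an instance of \eqref{problem} on a sphere, satisfying Assumption \ref{ass} and
\[
4(L+MG_F)\le1/t,\qquad F(z_0)-F_\star\le\Delta,\qquad\sigma_j\le\bar\sigma_j\ \text{ for all }j,
\]
on which the output $z$ is not an $\epsilon$-stationary point with $F(z)\le F(z_0)$.
\end{theorem}

These instances have $\tau=t$, so the bound matches the leading term of Theorem \ref{thm:upper}. The sphere and the map $c$ depend on the parameters but not on the algorithm. For the Schatten rows of Table \ref{tab}, let $J=\lceil(L_h/\epsilon)^{p/(p+1)}\rceil-1$, and take $\bar\sigma_j=J^{-1/p}$ for $j\le J$ and $\bar\sigma_j=0$ afterwards. Then $T=J+1$.

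The instance has $K$ stages. To pass stage $i$, an algorithm must learn a key $\gamma_i\in\{\pm1\}^N$ that is hidden in $h$. All keys use the same $N$ coordinates, which keeps the rank of $\nabla c$ small. Away from the image of $c$, we extend $h$ in such a way that a proximal call reveals only $O(1)$ signs. In this section, $O(\cdot)$ hides numerical constants only.

\subsection{The Instance}
Let $K\ge1$, let $N\ge32$ be even, and put $D=3KN$. Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,\frac12]$, $\phi=1$ on $[1,\infty)$, and $\phi'>0$ in between. For $i\in\mathbb Z$, let
\[
\beta_i(s):=\phi(s-i+\tfrac34)-\phi(s-i-\tfrac14),\qquad\chi_i(s):=\beta_i(s+\tfrac12).
\]
Each family is a partition of unity with at most two nonzero members at any point. On $I_i:=[i-\frac14,i+\frac14]$ we have $\chi_i=1$ and $\beta_{i-1}+\beta_i=1$. Outside these intervals, only one $\beta_i$ is nonzero.

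The hidden data are the keys $\gamma_1,\dots,\gamma_K$, permutations $\pi_1,\dots,\pi_K$ of $\{1,\dots,N\}$, an orthonormal family $\{u_{ij}\}_{i\le K,j\le N}$ in $\R^D$, and an orthonormal family $\{U_i\}_{i\le K}$ in $\R^D$. For $(y,e,\omega)\in\R^N\times\R^K\times\R^D$, define
\begin{align*}
\ell_{ij}(y,e,\omega)&:=1-\gamma_{i,\pi_i(j)}\,y_{\pi_i(j)}+\sqrt N\,e_i+\ip{4u_{i1}+\dots+4u_{i,j-1}+2u_{ij}}\omega,\\
h_0(y,e,\omega)&:=\|y\|_\infty+2+\frac{\sqrt N}2\Big(\|e\|^2+\sum_{i,j}\max\{\ip{u_{ij}}\omega,0\}^2\Big)^{1/2},\\
h&:=\max\big\{h_0,\ \max_{i,j}\ell_{ij}\big\}.
\end{align*}
The function $h$ is convex and $5\sqrt N$-Lipschitz. We call $\ell_{ij}$ the $j$-th \emph{piece} of stage $i$.

Write $z=(s,x,\zeta,\vartheta)\in\R\times\R^N\times\R^D\times\R$. Put $b_i=\ip{U_i}\zeta$ for $1\le i\le K$, $b_i=1$ for $i\le0$, and $b_i=0$ for $i>K$. Let
\[
\bar\gamma_i:=\frac{\gamma_i}{\sqrt N},\quad\psi_i(x):=\phi(1-8\|x-\bar\gamma_i\|^2),\quad \Theta:=1+\tanh,\quad W(b):=\int_0^b\big(\phi(\nu-1)-\phi(-\nu)\big)d\nu .
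\]
The smooth maps are
\begin{align}
c(z)&:=\Big(\sqrt N\,x,\ \frac6{\sqrt N}\big(\chi_i(s)\big)_{i=1}^K,\ 0\Big),\nonumber\\
f(z)&:=A\int_0^s\sum_{i\in\mathbb Z}\beta_i(\nu)\big(1-2\phi(b_i)\big)d\nu+\sum_{i=1}^K\big(W(b_i)-\phi(b_i)\big)\nonumber\\
&\qquad-\alpha\sum_{i=1}^K\chi_i(s)\psi_i(x)\big(\phi(b_{i-1})\Theta(b_i)+\phi(b_i)\Theta(b_{i-1})\big).\label{hardf}
\end{align}
Choose the numerical constant $\alpha\in(0,1]$ so that $\|\nabla_xf\|\le1/2$. The last sum in \eqref{hardf} and the term $h\circ c$ contribute $O(1)$ to the $s$-component of any subgradient of $F$. Choose the numerical constant $A\ge2$ so that this contribution is at most $A/2-1$ in absolute value.

The Jacobian of $c$ has rank at most $N+1$, norm $O(\sqrt N)$ and Lipschitz constant $O(1/\sqrt N)$. In the variables $(s,b)$, the Hessian of the first line of \eqref{hardf} has bounded entries and at most four nonzero entries off the diagonal. The last sum has at most two contributing terms at any point. Consequently,
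\begin{equation}\label{hardconst}
L=O(1),\qquad L_h\sup\|\nabla c\|=O(N),\qquad\sup\|\nabla f\|=O(\sqrt K).
\end{equation}
The integrand in \eqref{hardf} lies in $[-1,1]$, equals $-1$ for $\nu\le0$, and equals $1$ for $\nu\ge K+2$. Also $W(b)\ge|b|-2$ and $h(c(z))\ge\sqrt N\|x\|_\infty\ge\|x\|$. With $b=(b_1,\dots,b_K)$, we conclude that
\begin{equation}\label{growth}
F(z)\ge\|(s,x,b)\|-O(K).
\end{equation}

Let $\M$ be the sphere of radius $R$ about the origin, with the radial retraction, and let $z_0=(0,0,0,R)$. Then $F(z_0)=2$, $F(z_0)-F_\star=O(K)$, and \eqref{geom} holds with $M=2/R$. Take $R$ to be a large numerical multiple of $K+N$. By \eqref{hardconst} and \eqref{growth}, we then have $MG_F\le1$, and $F(z)\le F(z_0)$ implies $\|(s,x,b)\|\le R/2$. Fix a numerical $t_0\le1$ with $4(L+MG_F)\le1/t_0$.

\subsection{Technical Lemmas}
\begin{lemma}\label{lem:nostat}
There is a numerical $\epsilon_0>0$ such that no $z\in\M$ with $F(z)\le F(z_0)$ and $b_K=0$ is $\epsilon_0$-stationary for the step size $t_0$.
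\end{lemma}
\begin{proof}
Let $\kappa$ be the smallest of $\frac12$, $\frac34\alpha\Theta'(1)$ and $\min\{\phi'(\nu):\frac14\le\phi(\nu)\le\frac34\}$. We first show that, at every point of the ambient space with $b_K\le1/2$, every $g\in\partial F$ has $\|g\|\ge\kappa$.

Suppose that $\|g\|<\kappa$. The term $h\circ c$ does not depend on $b$. If $b_i\le1$, then every term of \eqref{hardf} has a nonpositive derivative in $b_i$, so $\partial f/\partial b_i\le-\phi'(b_i)$. Hence each index is either \emph{on}, meaning $\phi(b_i)>3/4$, or \emph{off}, meaning $\phi(b_i)<1/4$. The indices $i\le0$ are on, and the indices $i\ge K$ are off. If all indices with $\beta_i(s)>0$ were in the same state, the $s$-component of $g$ would have absolute value at least $1$. So there is $i\in\{1,\dots,K\}$ such that $s\in I_i$ and the states of $i-1$ and $i$ differ. For this $s$,
\[
h(c(z))=\max\Big\{\sqrt N\|x\|_\infty+5,\ \max_j\big(7-\sqrt N\gamma_{ij}x_j\big)\Big\}=6+\sqrt N\|x-\bar\gamma_i\|_\infty .
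\]
The $x$-component of $g-\nabla f$ is a subgradient of this convex function of $x$. Its norm is at least $1$ unless $x=\bar\gamma_i$. Since $\|\nabla_xf\|\le1/2$, we get $x=\bar\gamma_i$, and so $\chi_i(s)\psi_i(x)=1$. Let $i'\in\{i-1,i\}$ be the index that is off. Then $1\le i'\le K$, $b_{i'}<1$, and
\[
\partial f/\partial b_{i'}\le-\phi(-b_{i'})-\tfrac34\alpha\Theta'(b_{i'})\le-\kappa,
\]
a contradiction.

Now put $\epsilon_0=\kappa/9$, and suppose that a point $z$ as in the lemma is $\epsilon_0$-stationary. Let $y^*=S_{t_0}(z)$. Then $F(y;z)\ge F(y^*;z)-\epsilon_0\|y-y^*\|$ on $z+\Tan_z\M$. Let $\hat y$ minimize $F(y)+\|y-y^*\|^2/t_0$ on this affine space, and write $\|\hat y-y^*\|=d\,t_0\epsilon_0$. Comparing the values at $\hat y$ and $y^*$, and using \eqref{model} with $Lt_0\le1/4$, we find $d^2\le d+(d+1)^2/8+1/8$. Thus $d\le2$. It follows that $\|\hat y-z\|\le3t_0\epsilon_0\le1/2$, and that some $g\in\partial F(\hat y)$ has $\|P_zg\|\le4\epsilon_0$.

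The vector $g$ lies in the subspace of the coordinates $(s,x,b)$, and the projection of $z$ onto this subspace has norm at most $R/2$. Hence $\|(I-P_z)g\|\le\|g\|/2$, and $\|g\|\le8\epsilon_0<\kappa$. Since $b_K\le1/2$ at $\hat y$, this contradicts the first part.
\end{proof}

\begin{lemma}\label{lem:adversary}
For every deterministic algorithm that makes fewer than $KN/136$ oracle calls, the hidden data can be chosen so that its output has $b_K=0$.
\end{lemma}
\begin{proof}
We fix the hidden data while the algorithm runs. The pieces of each stage are fixed in order. Fixing $\ell_{ij}$ means choosing $\pi_i(j)$, the sign $\gamma_{i,\pi_i(j)}$ and the vector $u_{ij}$. Each new $u_{ij}$ is chosen orthogonal to the earlier ones and to the $\omega$-components of all queries so far. Each new $U_i$ is chosen orthogonal to the earlier ones and to the $\zeta$-components of all queries so far. The dimension $D=3KN$ leaves room for these choices.

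\emph{Step 1: Charges.} Every stage is initially \emph{open}. An open stage $i$ is charged once for each smooth call with $\chi_i(s)\ne0$, and once for each piece of it that is fixed during a proximal call. No call will charge a stage twice. After the call that brings its charges to $N/2$, we \emph{close} the stage by fixing all its remaining pieces.

At that time at least $N/2$ signs are free. We choose them so that each smooth query charged to the stage has $\gamma_{ij}x_j\le0$ for at least $N/16$ indices $j$. This is possible: by Hoeffding's inequality, random signs fail for a given query with probability at most $e^{-N/8}$, and $\frac N2e^{-N/8}<1$. Each such query then has $\|x-\bar\gamma_i\|^2\ge1/16$. Therefore $\chi_i\psi_i$ vanishes at every smooth query made while stage $i$ is open. Its gradient vanishes there as well, since $\chi_i\psi_i\ge0$. We fix $U_i$ as soon as the stages $1,\dots,i$ are all closed.

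\emph{Step 2: Smooth calls.} The map $c$ involves no hidden data. Let $i_0$ be the first open stage. The query has $b_i=0$ for all $i\ge i_0$, and the open stages contribute nothing to the last sum in \eqref{hardf} or to its gradient. For $i\ge i_0$, it follows that
\[
\partial f/\partial b_i=-\alpha\,\chi_i(s)\psi_i(x)\phi(b_{i-1})\Theta'(0)=0 .
\]
So the data already fixed determine the answer. The call creates at most two charges.

\emph{Step 3: Answering a proximal call.} Consider a query $(p,\mu)$ with $\mu>0$. Let $h^-\le h$ be obtained by omitting the pieces not yet fixed, and by omitting their vectors from $h_0$. For the open stages $i$, take tentative orthonormal vectors $\tilde u_i$ that obey the rule for new vectors, the present query included. If $j$ pieces of stage $i$ are fixed, a \emph{candidate} for this stage is a function
\[
1\pm y_l+\sqrt N\,e_i+\ip{4u_{i1}+\dots+4u_{ij}+2\tilde u_i}\omega,\qquad l\notin\{\pi_i(1),\dots,\pi_i(j)\}.
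\]
Select one candidate $\tilde\ell_i$ for each open stage, and put $\tilde h=\max\{h^-,\max_i\tilde\ell_i\}$. Among the finitely many selections, take one that maximizes
\begin{equation}\label{envelope}
\min_{q'}\ \tilde h(q')+\frac1{2\mu}\|q'-p\|^2 .
\end{equation}
Let $q=(y,e,\omega)$ be the minimizer. Then
\begin{equation}\label{kkt}
(p-q)/\mu=\theta_0g_0+\sum_i\theta_i\nabla\tilde\ell_i,\qquad g_0\in\partial h^-(q),
\end{equation}
where the weights are nonnegative, sum to one, and are positive only on functions that equal $\tilde h$ at $q$. We fix $\tilde\ell_i$ as the next piece of stage $i$ if $\theta_i>0$, and discard it otherwise. The answer is $(q,\tilde h(q))$.

\emph{Step 4: The answer is correct for the final $h$.} Every function with positive weight in \eqref{kkt} lies below $h$. It therefore suffices to show that $h(q)\le\tilde h(q)$, for then $h(q)=\tilde h(q)$ and $(p-q)/\mu\in\partial h(q)$. By \eqref{kkt}, $\ip{\tilde u_i}\omega=-2\mu\theta_i\le0$, and $\omega$ is orthogonal to all vectors fixed later. So $h_0(q)$ equals its truncated version, which is at most $\tilde h(q)$.

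It remains to consider a piece $\ell$ of an open stage $i$ that is fixed later. Let $\ell'$ be the present candidate with the same coordinate and sign. The inner products just computed give
\begin{equation}\label{later}
\ell(q)=\ell'(q)-4\mu\theta_i .
\end{equation}
Consider the selection in which $\ell'$ replaces $\tilde\ell_i$. By \eqref{kkt}, its maximum function lies above
\[
q'\mapsto\tilde h(q)+\ip{(p-q)/\mu}{q'-q}+\theta_i(\ell'-\tilde\ell_i)(q').
\]
Suppose that $\theta_i>0$. Since $\|\nabla\ell'-\nabla\tilde\ell_i\|\le2$, the replacement increases \eqref{envelope} by at least $\theta_i(\ell'(q)-\tilde h(q))-2\mu\theta_i^2$. Maximality gives $\ell'(q)\le\tilde h(q)+2\mu\theta_i$. Suppose that $\theta_i=0$. Then deleting $\tilde\ell_i$ changes neither the value nor the unique minimizer of \eqref{envelope}. If $\ell'(q)>\tilde h(q)$, inserting $\ell'$ would strictly increase the value, so $\ell'(q)\le\tilde h(q)$. In both cases \eqref{later} yields $\ell(q)\le\tilde h(q)$.

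For $\mu=0$, take $q=p$, select the candidates that are largest at $p$, and fix those that attain $\tilde h(p)$. All new vectors are orthogonal to $\omega$, so $\ell(p)=\ell'(p)\le\tilde h(p)$, and the answer is again correct.

\emph{Step 5: Counting.} At $q$, let $\varrho_i^2=e_i^2+\sum_j\max\{\ip{u_{ij}}\omega,0\}^2$ and $\varrho^2=\sum_i\varrho_i^2$. If the call fixes a piece of stage $i$, then $\tilde\ell_i(q)\ge h_0(q)$. By the Cauchy-Schwarz inequality, $\sqrt{17N}\,\varrho_i\ge1+\sqrt N\varrho/2$, and so $\varrho_i^2>\varrho^2/68$. A proximal call therefore creates at most $68$ charges.

Closing all stages takes $KN/2$ charges. After fewer than $KN/136$ calls, some stage is still open, so $U_K$ is not yet fixed. Close the remaining stages as in Step 1, and choose the remaining $U_i$ to be orthogonal also to the $\zeta$-component of the output.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
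By Lemmas \ref{lem:nostat} and \ref{lem:adversary}, the instance requires at least $KN/136$ calls for the parameters $(t_0,\epsilon_0)$. Multiply all lengths by $t\epsilon/(t_0\epsilon_0)$ and all objective values by $t\epsilon^2/(t_0\epsilon_0^2)$. This turns $(t_0,\epsilon_0)$ into $(t,\epsilon)$ and gives $4(L+MG_F)\le1/t$. Next replace $(c,h)$ by $(\nu c,h(\cdot/\nu))$, with $\nu>0$ chosen so that the Lipschitz bound for $h$ equals the prescribed $L_h$. Oracle calls before and after these changes correspond one to one. By \eqref{hardconst} and \eqref{growth}, there is a numerical $C_1\ge2$ such that
\[
F(z_0)-F_\star\le C_1Kt\epsilon^2,\qquad L_h\sup\|\nabla c\|\le C_1N\epsilon .
\]
Take $K=\lfloor\Delta/(C_1t\epsilon^2)\rfloor$, and let $N$ be the largest even integer with $C_1N\le T-1$. If $C$ is large enough, then $K\ge1$, $N\ge32$ and $KN/136>T\Delta/(Ct\epsilon^2)$.

The rank of $\nabla c$ is at most $N+1\le T-1$, so $\sigma_j=0$ for $j\ge T$. For $j<T$, the minimality of $T$ gives $\sigma_j\le(T-1)\epsilon/L_h<\bar\sigma_{T-1}\le\bar\sigma_j$. \qed

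\section{Conclusion}\label{sec:conclusion}
The factor $1/\epsilon$ that IManPL pays for each subproblem can be replaced, on average over the main iterations, by the spectral index $T_\epsilon$ of \eqref{index}. This needs no further assumption on problem \eqref{problem}. The resulting order $T_\epsilon\epsilon^{-2}$ is optimal in the sense of Theorem \ref{thm:lower}. We have not proved the lower bound for randomized algorithms. It also remains open whether the same oracle complexity can be reached with inner steps as cheap as those of IManPL.

\end{document}
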